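# Dirty Models without Incoherence: Near-Oracle Rates in Polynomial Time for Any Fixed Number of Local Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

A dirty model writes a parameter in $\mathbb R^n$ as a sum of structured components. General guarantees for efficient estimators require the components to be incoherent. We remove this requirement for *local* structures: each component is sparse in a dictionary, and each coordinate meets at most a fixed number $K$ of dictionary elements in all. Suppose $k$ elements are used, the noise is Gaussian with known variance $\sigma^2$, and the coefficients are polynomially bounded relative to $\sigma$. For every fixed $\delta>0$, we estimate the sum in polynomial time with squared error $O(\sigma^2kn^\delta)$. Equivalently, sparse linear regression admits nearly optimal prediction in polynomial time for every design with boundedly many nonzeros per row.

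In fixed dimension, this gives the rate $kn^\delta/n$ for additive piecewise polynomials and tree ensembles with $k$ pieces and polynomially bounded coefficients, however dependent the covariates are. The estimator is improper, and its constants grow very quickly with $K$ and $1/\delta$.

## 1 Introduction

Many high-dimensional parameters have no single simple structure, but are sums of a few components that do. Yang and Ravikumar [1] gave a general theory for such *dirty* models, extending the single-structure theory of [2]. They penalize the infimal convolution of one regularizer per structure. Their error bound needs restricted strong convexity for each structure and *structural incoherence* between structures. Other general theories use a geometric coherence condition [3] or orient the structures at random [4].

Some such condition is needed to recover the individual components. None is needed to estimate their sum. If the sum uses $k$ of $p$ dictionary elements, exhaustive search attains squared error $O(\sigma^2k\log p)$ for every dictionary [5]. Incoherence is thus assumed for the sake of computation, and we ask whether computation needs it.

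Additive regression shows why this matters. Let $f^*(x)=\sum_\alpha f_\alpha(x_\alpha)$ be a sum of step functions with $k$ jumps in total. When the covariates are dependent, large components can nearly cancel on the sample. The remainder may have almost no correlation with any of the steps that produced it.

Existing results leave this case open. Every coordinate-separable penalty can have a local optimum stuck at the slow rate $n^{-1/2}$, already on a design with two nonzeros per row [6]. This applies to the estimator of [1] with $\ell_1$ regularizers. For general designs, the fast rate is computationally hard for estimators that must return a $k$-sparse vector [7].

Positive results for ill-conditioned designs assume low treewidth [8], few outlying eigenvalues or latent variables [9, 10], or a random support [11]. Additive trend filtering has the nonparametric rate $n^{-2/3}$ for components of bounded variation [12], and [13] treats smooth components under dependent designs. Partition methods [14, 15] allow arbitrary designs, but pay for every cell of a single partition. An additive function of $d$ covariates can have about $(k/d)^d$ such cells.

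We show that for any fixed number of local structures, both restricted strong convexity and incoherence can be dropped, at the cost of a factor $n^\delta$. The main step is deterministic. We build a new dictionary in which *every* sparse combination of the original elements has a representation that is both sparse and free of large cancellations. To our knowledge, no comparable guarantee was known even for additive step functions of three arbitrary covariates.

Several ideas are borrowed. Enlarging the dictionary, and boosting by appending the current fit as a feature, come from Kelner, Koehler, Meka and Rohatgi [9]. We decompose the rows with a random walk argument in the style of Arora, Barak and Steurer [16]. Our inclusion–exclusion step is a quantitative analogue of the graded-algebra proof of the HVZ theorem for $N$-body Hamiltonians [17], and is related to Garland's method [18]. Removing rows of high leverage follows [19].

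## 2 Problem Setup

Structure $\alpha$ is described by a matrix $X_\alpha$ with $n$ rows. A superposition has the form
$$\sum_\alpha X_\alpha\beta_\alpha=X\beta,\qquad X=[X_1,X_2,\dots]\in\mathbb R^{n\times p},$$
with $\beta$ sparse. We scale the columns of $X$ to have norm at most one and discard zero columns. We impose a single condition.

**(C1) Locality.** Every row of $X$ has at most $K$ nonzero entries.

The condition holds for any $K$ structures, each consisting of vectors with disjoint supports. Elementwise sparsity, sparse effects of a categorical variable, and a single dense covariate are examples. The supports, their overlaps across structures, and the entries are arbitrary. Section 4 reduces intervals and boxes to (C1).

We fix $K$, $\delta\in(0,1)$ and $a\ge1$, and take $n\ge2$. Constants $C$ depend only on these fixed parameters. Unmarked norms are Euclidean or operator norms. Running time is counted in real arithmetic, with symmetric eigendecomposition and the Lasso as primitives.

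## 3 Error Bounds without Incoherence

**Theorem 1.** *Suppose (C1) holds. A deterministic polynomial-time algorithm computes from $X$ a matrix $D$, with at most $Cn^2$ columns of norm at most one, such that for every $\beta\in\mathbb R^p$ there is a $\gamma$ with*
$$D\gamma=X\beta,\qquad \|\gamma\|_0\le Cn^\delta\|\beta\|_0,\qquad \|\gamma\|\le C\big(\|X\beta\|+n^{-a}\|\beta\|\big).$$

Now suppose we observe $y=\theta^*+w$ with $w\sim N(0,\sigma^2I)$ and $\sigma$ known. Put $L=\lceil a\log_2n\rceil$. Draw $g_0,\dots,g_{L-1}$ independently from $N(0,L\sigma^2I)$, with average $\bar g$. The vectors $y_\ell=y+g_\ell-\bar g$ are then independent $N(\theta^*,L\sigma^2I)$.

Start from $\hat\theta_0=0$. In round $\ell$, append the column $\hat\theta_\ell/\|\hat\theta_\ell\|$ to $X$ if $\hat\theta_\ell\neq0$. Let $D_\ell$ be the output of Theorem 1 for this matrix, with parameters $K+1$ and $\delta/2$. With $z_\ell=y_\ell-\hat\theta_\ell$ and $\lambda=C\sigma\log n$, set
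$$\hat\theta_{\ell+1}=\hat\theta_\ell+D_\ell\hat\gamma,\qquad \hat\gamma\in\arg\min_\gamma\ \tfrac12\|z_\ell-D_\ell\gamma\|^2+\lambda\|\gamma\|_1.\tag{1}$$
The estimator is $\hat\theta=\hat\theta_L$.

**Theorem 2.** *Suppose (C1) holds, and let $\theta^*\in\mathbb R^n$ be arbitrary. With probability at least $1-1/n$, simultaneously for all $k\ge1$ and all $\beta$ with $\|\beta\|_0\le k$,*
$$\|\hat\theta-\theta^*\|\le\|X\beta-\theta^*\|+C\sigma\sqrt{kn^\delta}+3n^{-a}\big(\|\beta\|+\|\theta^*\|\big).$$

**Remarks.** The estimator adapts to $k$, and the approximation error has leading constant one. Since $a$ is arbitrary, the last term is negligible for polynomially bounded signal-to-noise ratios. The minimax squared error is of order $\sigma^2k\log(en/k)$ already for $X=I$, so at most a factor $n^\delta$ is lost.

The output need not be a $k$-sparse combination of columns of $X$, and we do not estimate individual components. Low-rank structures are not covered. The constants are far too large for practical use.

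## 4 Consequences for Specific Models

### 4.1 Linear regression

Suppose $Y=\Phi\theta^*+w$, where $\Phi\in\mathbb R^{N\times n}$ has independent standard normal entries and $w\sim N(0,\sigma^2I)$ is independent of $\Phi$. Here $\sigma\ge0$ may be unknown.

**Corollary 1.** *Suppose (C1) holds, $\theta^*=X\beta^*$ with $\|\beta^*\|_0\le k$ for some $k\ge1$, and $N\ge Ckn^\delta$. A polynomial-time estimator satisfies, with probability at least $1-1/n$,*
$$\|\hat\theta-\theta^*\|\le C\sigma\sqrt{kn^\delta/N}+Cn^{-a}\|\beta^*\|.$$

### 4.2 Additive models and tree ensembles

Fix a dimension $d$ and a degree $r$, on which $C$ may now depend. Let $\mathcal F_k$ consist of the functions $\sum_{j=1}^k\mathbf 1_{B_j}P_j$ on $[0,1]^d$. The $B_j$ are axis-parallel boxes, which may overlap. The $P_j$ are polynomials of degree at most $r$ with coefficients bounded in absolute value by $n^a$. Subject to this bound, $\mathcal F_k$ contains additive piecewise polynomials with $k$ pieces and ensembles of decision trees with $k$ leaves in total.

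**Corollary 2.** *Let $x_1,\dots,x_n\in[0,1]^d$ be arbitrary. Let $y_i=f^*(x_i)+w_i$, with $|f^*|\le n^a$ and independent $N(0,\sigma^2)$ noise of known variance. A polynomial-time estimator satisfies, with probability at least $1-1/n$, for all $1\le k\le n$ and $f\in\mathcal F_k$,*
$$\|\hat f-f^*\|_n\le\|f-f^*\|_n+C\sigma\sqrt{kn^\delta/n}+C/n,$$
*where $\|f\|_n^2=\frac1n\sum_if(x_i)^2$.*

For bounded responses, the rate also holds out of sample and without Gaussian noise.

**Corollary 3.** *Let $(x,y)$ have any distribution on $[0,1]^d\times[-1,1]$, and let $f^*(x)=\mathbb E[y\mid x]$. Given $n-1$ independent samples and a new point $x$, a randomized polynomial-time predictor satisfies, for all $1\le k\le n$,*
$$\mathbb E\big(\hat f(x)-f^*(x)\big)^2\le C\inf_{f\in\mathcal F_k}\mathbb E\big(f(x)-f^*(x)\big)^2+Ckn^\delta/n.$$

## References

[1] E. Yang, P. Ravikumar. Dirty statistical models. *NIPS*, 2013.

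[2] S. Negahban, P. Ravikumar, M. Wainwright, B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.*, 2012.

[3] Q. Gu, A. Banerjee. High dimensional structured superposition models. *NIPS*, 2016.

[4] M. McCoy, J. Tropp. The achievable performance of convex demixing. arXiv:1309.7478.

[5] G. Raskutti, M. Wainwright, B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inf. Theory*, 2011.

[6] Y. Zhang, M. Wainwright, M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*, 2017.

[7] Y. Zhang, M. Wainwright, M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.

[8] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. On the power of preconditioning in sparse linear regression. *FOCS*, 2021.

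[9] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Feature adaptation for sparse linear regression. *NeurIPS*, 2023.

[10] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents. *COLT*, 2024.

[11] G. Chandrasekaran, R. Meka, K. Stavropoulos. Sparse linear regression is easy on random supports. Preprint, 2025.

[12] V. Sadhanala, R. J. Tibshirani. Additive models with trend filtering. *Ann. Statist.*, 2019.

[13] B. Ferrere, F. Gamboa, J.-M. Loubes. Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

[14] G. Blanchard, C. Schäfer, Y. Rozenholc, K.-R. Müller. Optimal dyadic decision trees. *Mach. Learn.*, 2007.

[15] I. Diakonikolas, J. Li, A. Voloshinov. Efficient algorithms for multidimensional segmented regression. Preprint, 2020.

[16] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. *FOCS*, 2010.

[17] W. Amrein, A. Boutet de Monvel, V. Georgescu. *$C_0$-Groups, Commutator Methods and Spectral Theory of $N$-Body Hamiltonians*. Birkhäuser, 1996.

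[18] H. Garland. $p$-adic curvature and the cohomology of discrete subgroups of $p$-adic groups. *Ann. Math.*, 1973.

[19] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

# Appendix

## A Properties of the Averaging Operators

In Appendices A and B we assume that $n$ exceeds a constant, since otherwise $D=I$ proves Theorem 1. Call a quantity *tame* if it is at most $\exp((\log\log n)^{O(1)})$. Tame quantities are $n^{o(1)}$. A product of two of them is tame, and so is a power with exponent $(\log\log n)^{O(1)}$.

Let $R_0\subseteq[n]$ carry partitions $\mathcal P_1,\dots,\mathcal P_K$, and let $R\subseteq R_0$. For nonempty $I\subseteq[K]$, join two rows of $R$ if they share a part of $\mathcal P_\alpha$ for some $\alpha\in I$. The connected components are the *$I$-cells* of $R$, and their *level* is $|I|$. A cell is always considered together with its index set. If $J\subseteq I$, every $I$-cell is a union of $J$-cells.

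Let $E_I$ average over $I$-cells. It is a doubly stochastic orthogonal projection. A *word* is a product $E_{J_1}\cdots E_{J_i}$. It *covers* $I$ if $J_1\cup\dots\cup J_i=I$, in which case it is block diagonal over the $I$-cells. We write $1_Z$ for multiplication by the indicator of $Z$. The *density* of $Z$ in a cell $V$ is $|Z\cap V|/|V|$.

**Lemma 1.** *There are a tame $\Lambda$ and an even $m=(\log\log n)^{O(1)}$ such that one can find in polynomial time $R\subseteq R_0$, with $|R|\ge n^{-\delta/2}|R_0|/2$, satisfying the following for every $I$.*

*(a) The sizes of any two $I$-cells differ by a factor of at most $\Lambda$.*

*(b) Every product of $m$ words that each cover $I$ has entries at most $\Lambda/|V|$ on each $I$-cell $V$.*

Fix such an $R$. Let $M_1,M_2$ be possibly empty words whose product covers $I$. Let $Z$ be a subset of an $I$-cell with density at most $\rho$. All the matrices involved have nonnegative entries, so
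$$\|M_11_ZM_2\|^{2m}\le\operatorname{tr}\big[(1_ZM_2M_2^\top1_ZM_1^\top M_1)^m\big]\le\operatorname{tr}\big[1_Z(M_2M_2^\top M_1^\top M_1)^m\big]\le\Lambda\rho.\tag{2}$$

Call $Z\subseteq R$ *$\rho$-closed* if every cell, of every level, either lies in $Z$ or has $Z$-density at most $\rho$. Intersections of $\rho$-closed sets are $\rho$-closed. Hence every set has a smallest $\rho$-closed superset, its *$\rho$-closure*, which is found by repeatedly adding a violating cell. The union of two $\rho$-closed sets is $2\rho$-closed.

**Lemma 2.** *If $1/\rho\ge1$ is tame, there is a tame $\Gamma(\rho)$ such that the $\rho$-closure of every $Z\subseteq R$ has size at most $\Gamma(\rho)|Z|$.*

### A.1 Proof of Lemma 1

Put $\kappa=\delta/(12\cdot2^K)$, $\nu=\lceil\log_28n\rceil$ and $\Lambda_0=2(2^{K+9}\nu^5)^{1/\kappa}$. Choose an even $s=O(\log\log n)$ with $(1-\kappa)^{s/2-1}\log_2n\le1$.

**Step 1: pairs.** We find $R$ and numbers $N_I$ such that all $I$-cells have size at most $N_I$ and
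$$\text{all entries of }(E_JE_{J'}E_J)^s\text{ are at most }\Lambda_0/N_{J\cup J'}\quad\text{for all }J,J'.\tag{3}$$
Start with $R=R_0$ and all $N_I=n$. A phase begins with $R'=R$ and removes rows from $R'$ for as long as (3), computed in $R'$, fails.

Suppose it fails for $B=E_JE_{J'}E_J$, and put $I=J\cup J'$. Since $B\succeq0$, it fails at a diagonal entry $e$. The numbers $\pi_i=N_IB^i(e,e)$ are nonincreasing and at most $n$, and $\pi_s>\Lambda_0$. By the choice of $s$, some even $i\in[2,s-2]$ has $\pi_{i+2}\ge\pi_i^{1-\kappa}$. Write $\pi=\pi_i$ and $h=\pi^{1-\kappa}/N_I$.

Let $f$ be column $e$ of $B^{i/2}$, and let $g=E_{J'}f$. Both are probability vectors, $E_Jf=f$, and
$$\langle f,g\rangle=\pi_{i+1}/N_I\ge h,\qquad\|g\|^2\le\|f\|^2=h\pi^\kappa.$$
Rows where $f<h/4$ or $g<h/4$ contribute at most $h/2$ to $\langle f,g\rangle$. The remaining values of $f$ and of $g$ each fall in at most $\nu$ dyadic ranges. So there are $v,v'\ge h/4$ such that $U=\{f\ge v\}$ and $U'=\{g\ge v'\}$ satisfy $4vv'|U\cap U'|\ge h/(2\nu^2)$.

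Also $vv'\sqrt{|U||U'|}\le h\pi^\kappa$, so $|U\cap U'|^2\ge|U||U'|/(64\nu^4\pi^{2\kappa})$. Using $\min(|U|,|U'|)\ge|U\cap U'|$ and $|U|\le4/h$, we get
$$\frac{|U\cup U'|}{128\nu^4\pi^{2\kappa}}\le|U\cap U'|\le N_I\pi^{-1/2}.$$
Remove $U\cup U'$ from $R'$, and store the piece $U\cap U'$ with label $(I,\lfloor\log_2\pi\rfloor)$. The set $U$ is a union of $J$-cells and $U'$ is a union of $J'$-cells. Hence, for $\alpha\in I$, no row of the piece shares a part of $\mathcal P_\alpha$ with a row still in $R'$.

If the phase ends with $|R'|\ge|R|/2$, output $R'$. Otherwise one of the at most $2^K\nu$ labels, say $(I,j)$, accounts for at least $|R|/(2^{K+1}\nu)$ removed rows. Since $2^j\ge\Lambda_0/2$, the union of its pieces has at least $2^{-3\kappa j}|R|$ rows. Each $I$-cell of this union lies in a single piece.

Replace $R$ by this union, multiply $N_I$ by $2^{-j/2}$, and start a new phase. The other size bounds remain valid, because removing rows only refines cells. Each $N_I$ stays at least one, so there are $O(\log n)$ phases. Together the restarts retain a fraction at least $n^{-6\kappa2^K}=n^{-\delta/2}$ of the rows.

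Taking $J=J'$ in (3) shows that $J$-cells have size at least $N_J/\Lambda_0$. This gives (a).

**Step 2: one word.** We claim there is $s'=(\log\log n)^{O(1)}$ such that, for every word $M$ covering $I$, every $f$ and every $\varepsilon\in(0,1]$, one can write
$$Mf=g+r,\qquad|g|\le(2\Lambda_0/\varepsilon)^{s'}(E_If^2)^{1/2}\ \text{pointwise},\qquad\|r\|\le\varepsilon\|f\|.\tag{4}$$

First let $M=E_JE_{J'}$ and $B=MM^\top$. Let $g$ be the projection of $Mf$ onto the eigenspaces of $B$ with eigenvalue above $\varepsilon^2$. Then $\|Mf-g\|\le\varepsilon\|f\|$. Moreover $g=B^su$, where $\|u\|\le\varepsilon^{-2s}\|f\|$ on each $I$-cell. So (3) gives $|g|\le\Lambda_0\varepsilon^{-2s}(E_If^2)^{1/2}$.

Now build a general word from right to left. One letter satisfies (4) by Jensen's inequality. Suppose $M'$ covers $I'$ and satisfies (4), and prepend $E_J$. If $J\subseteq I'$, the same bounds hold for $E_Jg$ and $E_Jr$.

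Otherwise apply (4) to $M'$ with $\varepsilon/2$. This gives $|g|\le Ah$, where $A=(4\Lambda_0/\varepsilon)^{s'}$ and $h=(E_{I'}f^2)^{1/2}$. Thus $|E_Jg|\le AE_JE_{I'}h$. Apply the two-letter case to $h$ with tolerance $\varepsilon/(2A)$, noting that $\|h\|=\|f\|$ and $E_{J\cup I'}h^2=E_{J\cup I'}f^2$. A function dominated by a sum of two nonnegative functions splits into two parts dominated by them separately. We obtain (4) with $s'$ replaced by $O(ss')$. This case occurs at most $K$ times, which proves the claim.

**Step 3: many words.** Work on one $I$-cell $V$, with the root mean square norm, and let $f$ have norm one. After $i$ covering words, its image is the sum of a function bounded by $i(4\Lambda_0)^{s'}$ and a remainder of norm at most $\omega_i=2^{-(1+1/s')^{i-1}}$. For $i=1$, use (4) with $\varepsilon=1/2$. For the next step, apply (4) to the remainder with $\varepsilon=\omega_i^{1/s'}$, and use that words contract the supremum norm.

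For some $m_0=O(s'\log\log n)$ we have $\omega_{m_0}\le n^{-1/2}$. The whole image is then bounded by the tame number $A=m_0(4\Lambda_0)^{s'}+1$. So the rows of a product of $m_0$ covering words have Euclidean norm at most $A/\sqrt{|V|}$. By transposition, so do its columns. Cauchy–Schwarz gives (b) with $m=2m_0$ and $\Lambda=A^2$. ∎

### A.2 Proof of Lemma 2

Set $\rho_1=\rho$, $w_0=1$ and $w_j=4^{-K-1}\rho_jw_{j-1}$. For $2\le j\le K$, choose $\rho_j\le\rho_{j-1}$, with tame inverse, so that
$$4^K\rho_{j-1}^{-2}(\Lambda\rho_j)^{1/m}\le2^{-K-2}w_{j-1}.$$
Starting from $Z$, repeatedly add a cell that is not contained in the current set and has density above $\rho_j$, where $j$ is its level. Always choose such a cell of the highest possible level. The final set is $\rho$-closed.

Let $A_I$ be the union of the added $I$-cells, and put $A_\emptyset=Z$. When an $I$-cell $V$ is added, some current $A_J$ has density at least $2^{-K}\rho_{|I|}$ in it. Charge $V$ to one such $J$. We have $J\not\supseteq I$, since otherwise $V\subseteq A_J$ already. Let $A_{I,J}$ be the union of the $I$-cells charged to $J$.

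If $J\subsetneq I$, then $|A_{I,J}|\le2^K|A_J|/\rho_{|I|}$.

Otherwise $j=|I\cup J|$ exceeds both $|I|$ and $|J|$. Fix an $(I\cup J)$-cell $V'$ that meets $A_{I,J}$. Consider the moment just before the last cell of $A_{I,J}$ inside $V'$ is added, and let $A'$ be $A_J\cap V'$ at that moment. By the priority rule, $A'$ has density at most $\rho_j$ in $V'$. It is a union of $J$-cells, and it has density at least $2^{-K}\rho_{|I|}$ in every cell of $A_{I,J}\cap V'$. Apply $E_IE_J1_{A'}$ to the indicator of $A'$. By (2),
$$4^{-K}\rho_{|I|}^2|A_{I,J}\cap V'|\le(\Lambda\rho_j)^{1/m}|A_J\cap V'|.$$

In both cases $w_{|I|}|A_{I,J}|\le2^{-K-2}w_{|J|}|A_J|$. Hence $\Sigma=\sum_{I\ne\emptyset}w_{|I|}|A_I|$ satisfies $\Sigma\le(\Sigma+|Z|)/4$. The final set therefore has size at most $(1+1/w_K)|Z|$. ∎

## B Proof of Theorem 1

We construct a dictionary for a sizeable part of the rows, and then repeat on the rest.

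Color the columns of $X$ with $K$ colors. Under a random coloring, the nonzero entries of a row get distinct colors with probability at least $e^{-K}$. By conditional expectations, we can find a coloring for which this holds on a set $R_0$ containing at least an $e^{-K}$ fraction of the rows still to be treated. Let $\mathcal P_\alpha$ consist of the supports in $R_0$ of the columns of color $\alpha$, completed by singletons. Take $R$ from Lemma 1.

**Lifting.** Put $\eta=n^{-a-1}$, and give each row a block of $K+1$ coordinates. Let column $j$ have color $\alpha$. At each row $e$ with $X_{ej}\ne0$, its lift $\tilde X_j$ has $X_{ej}$ in the first coordinate and $\eta$ in coordinate $\alpha+1$. All other entries are zero. Then
$$|(\tilde X\beta)(e)|^2=(X\beta)_e^2+\eta^2\sum_{j:X_{ej}\ne0}\beta_j^2.\tag{5}$$

**Systems of atoms.** A *system* assigns to each $I$-cell $V$ a list of functions $R\to\mathbb R^{K+1}$ supported on $V$. These are its *atoms*, and their *type* is $I$. For $A\ge1$, the system is *$A$-flat* if, for every cell $V$, the atoms of $V$ form a matrix of norm at most $2$ and
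$$\sum_{\phi\text{ an atom of }V}|\phi(e)|^2\le A/|V|\qquad(e\in V).$$
*Erasing* $Z$ sets all atoms to zero on $Z$ and leaves the cells unchanged. It preserves flatness. The *raw atoms* are the nonzero restrictions of $\tilde X_j/\sqrt{2n}$ to $R$, each assigned to its level-one cell. They form a $1$-flat system.

The *subcells* of an $I$-cell $V$ are the $J$-cells inside it with $J\subsetneq I$. Let $T_V$ be the matrix whose columns are the atoms of $V$ and of its subcells. In a flat system, $\|T_V\|\le b$, where $b^2=2^{K+2}$. A matrix $T$ has *gap $c$* if all its nonzero singular values are at least $c$. Equivalently, $\|Tu\|\ge c\|u\|$ on $\operatorname{range}(T^\top)$.

Our main tool isolates the interaction that involves all the structures in $I$ at once. Fix a constant $c\in(0,1]$, and put
$$t=\lceil(K+3)b^2/c^2\rceil,\qquad q(x)=(1-x/b^2)^t.$$
For an $I$-cell $V$, write $T=T_V$ and $G=T^\top T$. Let $P_J$ be the coordinate projection onto the atoms whose type is contained in $J$. Define the symmetric matrix
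$$W=\sum_{J\subseteq I}(-1)^{|I\setminus J|}P_J\,q(P_JGP_J).\tag{6}$$
Note that $\|W\|\le2^K\le t$.

**Lemma 3.** *Suppose the system is $A$-flat with $A$ tame.*

*(a) If $T_{V'}$ has gap $c$ for every subcell $V'$ of $V$, then for $u\in\operatorname{range}(T^\top)$,*
$$\tfrac78\|u\|\le t\|Tu\|+\|Wu\|.$$
*If $T$ also has gap $c$, then $\|Wu\|\le\|u\|/8$ for these $u$.*

*(b) There is a $\rho$ with tame inverse, depending only on $A$, $c$ and $n$, such that the following holds for every $Z$ of density at most $\rho$ in $V$. Erasing $Z$ changes $W$ by at most $1/8$ in norm. Moreover, $\|W\|\le1/8$ if $V$ has no atoms of its own and, for some $\alpha\in I$, all atoms in $T$ whose type contains $\alpha$ are supported in $Z$.*

*(c) If $V$ has no atoms of its own, the number of eigenvalues of $W$ with modulus above $1/8$ is tame.*

Parts (a) and (c) say that once the subcells are well conditioned, only a few bad directions remain in $V$. We repair these by adding atoms, one level at a time.

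**Proposition 1.** *In polynomial time one can find $R^*\subseteq R$, with $|R^*|\ge|R|/2$, and a system supported on $R^*$ that contains the raw atoms restricted to $R^*$. The system is $A$-flat with $A$ tame, each cell has a tame number of atoms, and every $T_V$ has a gap bounded below by a positive constant.*

**Proposition 2.** *In this system, any $k$ raw atoms belong to a set of at most $k\cdot(\text{tame})$ atoms whose matrix has a gap bounded below by a positive constant.*

Appendices B.1–B.3 prove these three statements. Granting them, let $\beta$ be $k$-sparse. The restriction of $\tilde X\beta$ to $R^*$ lies in the span of at most $k$ raw atoms. By Proposition 2, it is a combination of $k\cdot(\text{tame})$ atoms, with coefficient norm at most $C\|(\tilde X\beta)|_{R^*}\|$.

Add to $D$ the first coordinates of all atoms, divided by two. Remove $R^*$ and repeat. The sets $R^*$ partition $[n]$ after $O(n^{\delta/2}\log n)$ repetitions, and $D$ has $n\cdot(\text{tame})$ columns. Concatenating the representations gives $D\gamma=X\beta$ with $\|\gamma\|_0\le Cn^\delta k$. By (5),
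$$\|\gamma\|^2\le C\big(\|X\beta\|^2+n\eta^2\|\beta\|^2\big).\qquad∎$$

### B.1 Proof of Lemma 3

(a) For $J\subsetneq I$, the matrix $TP_J$ is block diagonal over the $J$-cells, so it has gap $c$. If $u\in\operatorname{range}(T^\top)$, then $P_Ju\in\operatorname{range}(P_JGP_J)$. Since $q\le2^{-K-3}$ on $[c^2,b^2]$, the term $J$ of (6) maps $u$ to a vector of norm at most $2^{-K-3}\|u\|$. Hence $\|q(G)u-Wu\|\le\|u\|/8$.

The inequality $1-q(x)\le tx/b^2$ gives $\|u-q(G)u\|\le t\|Tu\|$, and the first claim follows. If $T$ has gap $c$, the bound on individual terms also holds for $J=I$. This gives the second claim.

(b) Let $T_J$ be $T$ with all atoms not of type $J$ set to zero, and put $H_J=T_JT_J^\top$. Expand (6) into monomials and types. Inclusion–exclusion keeps exactly the sequences of types whose union is $I$. So $W$ is the projection onto the atoms of type $I$, plus a linear combination of terms
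$$T_{J_0}^\top H_{J_1}\cdots H_{J_{i-1}}T_{J_i},\qquad1\le i\le t,\quad J_0\cup\dots\cup J_i=I.\tag{7}$$
The number of terms and their coefficients are $O(1)$.

By flatness and Cauchy–Schwarz, the $(e,e')$ block of $H_J$ has nuclear norm at most $AE_J(e,e')$. Similarly, $|T_Ju|\le\sqrt A\,h$ pointwise, where $h$ equals $\|u_{V'}\|/\sqrt{|V'|}$ on each $J$-cell $V'$ and $u_{V'}$ lists the coefficients of the atoms of $V'$. This $h$ satisfies $E_Jh=h$ and $\|h\|\le\|u\|$.

Now insert $1_Z$ between two factors of (7), and insert $1_{Z^c}$ between any other factors. By these bounds and (2), the resulting norm is at most
$$A^t\|E_{J_0}\cdots1_{Z\cap V}\cdots E_{J_i}\|\le A^t(\Lambda\rho)^{1/(2m)}.$$
Erasing $Z$ inserts $1_{Z^c}$ between all consecutive factors. By telescoping, it changes (7) by at most $t$ terms of the kind just bounded. Under the second hypothesis of (b), each term (7) has a type containing $\alpha$, and $1_Z$ can be inserted beside that factor without changing the term. Both claims follow by taking $\rho=\Lambda^{-1}(CA^t)^{-2m}$.

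(c) Here $W$ consists only of terms (7). A product of $m$ such terms has zero trace unless the adjacent end types agree cyclically. In that case its trace is that of a product of at most $mt$ matrices $H_J$. By the block bound and $E_J^2=E_J$, its modulus is at most $A^{mt}$ times the trace on $V$ of a product of $m$ covering words. Lemma 1(b) now gives $\operatorname{tr}W^m\le(CA^t)^m\Lambda$. Since $m$ is even, at most $(8CA^t)^m\Lambda$ eigenvalues exceed $1/8$ in modulus. ∎

### B.2 Proof of Proposition 1

Start with the raw atoms and perform steps $j=1,\dots,K$. Step $j$ erases at most $|R|/(2K)$ rows and adds atoms to the cells of level $j$. The set $R^*$ consists of the rows never erased. We keep the flatness constant and the number of atoms per cell tame. We also maintain the following property, with a constant $c_j>0$ and tame $1/\rho_j$.

> **(H$_j$)** After erasing any $\rho_j$-closed set, $T_V$ has gap $c_j$ for every cell $V$ of level at most $j$.

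Property (H$_0$) is vacuous, with $c_0=\rho_0=1$.

Every atom added to $V$ will lie in the range of $T_V$. So $T_V$ always has the same range as its raw atoms, also after erasures. By (5), the raw atoms that remain nonzero have Gram matrix at least $\frac{\eta^2}{2n}I$. Thus the nonzero singular values of $T_V$ always lie in $[\eta/\sqrt{2n},b]$.

Let $\mathcal T$ be the set of the $O(\log n)$ powers of two in $[\eta/\sqrt{2n},2b]$, and put $\psi_\tau(s)=\tau s/(\tau^2+s^2)$. Each such singular value $s$ has some $\tau\in[s,2s]$ in $\mathcal T$, and $\psi_\tau(s)\le\min(\tau/s,s/\tau)$ for every $\tau$. Hence
$$\tfrac17\le\sum_{\tau\in\mathcal T}\psi_\tau(s)^2\le3.\tag{8}$$

**Locating the bad directions.** Assume (H$_{j-1}$). For each cell $V$ of level $j$, form $T=T_V$ and $W$ with $c=c_{j-1}$. Let the columns of $Y$ be an orthonormal basis of the eigenspaces of $W$ with eigenvalue above $1/8$ in modulus. Their number is at most a tame $h$. For $j\ge2$ this is Lemma 3(c), and for $j=1$ the cell has at most one atom. The matrix $Y$ stays fixed throughout the step.

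Choose $\rho\le\rho_{j-1}/2$ small enough for Lemma 3(b). For a $\rho$-closed $Z$, write $T_Z,G_Z,W_Z$ for the matrices after erasing $Z$. If $V\not\subseteq Z$, then $\|W_Zu\|\le t\|Y^\top u\|+\|u\|/4$. The subcells keep their gaps by (H$_{j-1}$), so Lemma 3(a) gives
$$\|u\|\le2t\big(\|T_Zu\|+\|Y^\top u\|\big)\qquad\text{for }u\in\operatorname{range}(T_Z^\top).\tag{9}$$
This is trivial if $V\subseteq Z$. The *candidate atoms* of $V$ are the columns of
$$F_Z=\big[\tau\,T_Z(G_Z+\tau^2)^{-1}Y\big]_{\tau\in\mathcal T}.$$

**Making the candidates flat.** Start with $Z=\emptyset$. While some level-$j$ cell $V$ has a row $e$ at which its candidates satisfy $\sum_\phi|\phi(e)|^2>A'/|V|$, *select* $e$ and replace $Z$ by the $\rho$-closure of $Z\cup\{e\}$. The number $A'$ is chosen below. Consider the potential
$$\Psi_V(Z)=\sum_{\tau\in\mathcal T}\tau^2\operatorname{tr}\big[Y^\top(G_Z+\tau^2)^{-1}Y\big]\in[0,h|\mathcal T|].$$
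It is nondecreasing in $Z$. Let $x^\top$ be the block of $T_Z$ at row $e$, and let $B=G_Z+\tau^2$. Erasing $e$ replaces $B$ by $B-xx^\top\succ0$, and
$$(B-xx^\top)^{-1}\succeq B^{-1}+B^{-1}xx^\top B^{-1}.$$
So erasing $e$ increases $\Psi_V$ by at least $\sum_\phi|\phi(e)|^2$.

Therefore $V$ causes at most $h|\mathcal T||V|/A'$ selections. The final $Z$ is the closure of all the selected rows, so Lemma 2 gives
$$|Z|\le\Gamma(\rho)\,2^Kh|\mathcal T||R|/A'.$$
Neither $\rho$ nor $h$ depends on $A'$. A tame choice of $A'$ thus ensures $|Z|\le|R|/(2K)$. Erase $Z$ permanently and add the candidates as atoms.

**The new gap.** For $f\in\operatorname{range}(T_Z)$, put $u_\tau=\tau(G_Z+\tau^2)^{-1}T_Z^\top f$. Then $u_\tau\in\operatorname{range}(T_Z^\top)$ and $F_Z^\top f=(Y^\top u_\tau)_\tau$. The singular value decomposition and (8) give
$$\tfrac17\|f\|^2\le\sum_\tau\|u_\tau\|^2\le3\|f\|^2,\qquad\sum_\tau\|T_Zu_\tau\|^2\le3\|T_Z^\top f\|^2.$$
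In particular $\|F_Z\|^2\le3$. Together with a possible raw atom, the atoms of $V$ form a matrix of norm at most two, so the new system is flat with a tame constant. Squaring (9) and summing over $\tau$ gives
$$\tfrac17\|f\|^2\le24t^2\big(\|T_Z^\top f\|^2+\|F_Z^\top f\|^2\big).$$
The new matrix $T_V=[T_Z,F_Z]$ has the same range as $T_Z$. It therefore has gap $c'=\min(c_{j-1},1/(13t))$.

**Stability under later erasures.** For the new system, form $t'$ and $W'$ with $c'$. Choose $\rho_j\le\rho$ small enough for Lemma 3(b), and let $Z'$ be $\rho_j$-closed. Since $Z\cup Z'$ is $\rho_{j-1}$-closed, all cells of level below $j$ have gap $c_{j-1}$, both before and after erasing $Z'$.

Let $V$ have level $j$. If $V\subseteq Z'$, its matrix becomes zero and there is nothing to prove. Otherwise take
$$u\in\operatorname{range}\big((1_{Z'^c}T_V)^\top\big)\subseteq\operatorname{range}(T_V^\top).$$
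The second part of Lemma 3(a) gives $\|W'u\|\le\|u\|/8$. Lemma 3(b) then gives $\|W'_{Z'}u\|\le\|u\|/4$. By the first part of Lemma 3(a), the erased matrix has gap $1/(2t')$. This proves (H$_j$) with $c_j=\min(c',1/(2t'))$.

Each step makes at most $n$ selections, so the construction takes polynomial time. ∎

### B.3 Proof of Proposition 2

Let $S_\alpha$ be the union of the cells of the given raw atoms of color $\alpha$, and let $Z_\alpha$ be its $\rho$-closure. We choose $\rho$ below. Call an $I$-cell *active* if it lies in $Z_\alpha$ for every $\alpha\in I$, and keep only the atoms of active cells. The given raw atoms are kept.

We show by induction on the level that, in this subsystem, every $T_V$ has a constant gap. Suppose all cells of lower level have gap $c$.

If $V$ is active, so are all its subcells. Then $T_V$ is unchanged and has the gap of Proposition 1.

If the $I$-cell $V$ is inactive, it has no atoms of its own. For some $\alpha\in I$ we have $V\not\subseteq Z_\alpha$, so $Z_\alpha$ has density at most $\rho$ in $V$. Every retained atom whose type contains $\alpha$ is supported in $Z_\alpha$. For $\rho$ small enough, Lemma 3(b) gives $\|W\|\le1/8$. Lemma 3(a) then gives gap $1/(2t)$.

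The successive gap constants do not depend on $\rho$, so one $\rho$ with tame inverse serves all $K$ levels. The matrix of all retained atoms is block diagonal over the $[K]$-cells. It therefore has a constant gap.

It remains to count the atoms. Fix $I$ and $\alpha\in I$. The active $I$-cells are disjoint subsets of $Z_\alpha$, and each contains an $\{\alpha\}$-cell. By Lemmas 1(a) and 2, there are at most $\Lambda\Gamma(\rho)k$ of them. Each has a tame number of atoms. ∎

## C Proof of Theorem 2

Put $r_\ell=\theta^*-\hat\theta_\ell$ and $e_\ell=\|r_\ell\|$. The dictionary $D_\ell$ is independent of $z_\ell-r_\ell\sim N(0,L\sigma^2I)$. By a union bound, with probability at least $1-1/n$,
$$\|D_\ell^\top(z_\ell-r_\ell)\|_\infty\le\lambda\quad\text{in every round}.\tag{10}$$
On this event, compare the objective in (1) at $\hat\gamma$ and at any $\gamma$. Hölder's inequality gives
$$e_{\ell+1}^2\le\|D_\ell\gamma-r_\ell\|^2+4\lambda\|\gamma\|_1.\tag{11}$$
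Taking $\gamma=0$ shows that $e_\ell$ is nonincreasing. Hence $\|\hat\theta_\ell\|\le2\|\theta^*\|$.

The vector $X\beta-\hat\theta_\ell$ uses at most $k+1$ columns of the augmented matrix. Put $\epsilon=n^{-a}(\|\beta\|+2\|\theta^*\|)$ and $B=C\sqrt{kn^{\delta/2}}$. By Theorem 1 and Cauchy–Schwarz, there is a $\gamma$ with
$$D_\ell\gamma=X\beta-\hat\theta_\ell,\qquad\|\gamma\|_1\le B\big(\|X\beta-\hat\theta_\ell\|+\epsilon\big).\tag{12}$$
With $\Delta=\|X\beta-\theta^*\|+\epsilon$, inequality (11) yields
$$e_{\ell+1}^2\le\Delta^2+4\lambda B(\Delta+e_\ell).\tag{13}$$
In terms of $v_\ell=e_\ell-\Delta$, this reads $v_{\ell+1}(2\Delta+v_{\ell+1})\le4\lambda B(2\Delta+v_\ell)$. Hence $v_{\ell+1}\le\max(8\lambda B,v_\ell/2)$, and
$$e_L\le\Delta+8\lambda B+n^{-a}\|\theta^*\|.$$
Finally, $\lambda B\le C\sigma\sqrt{kn^\delta}$. ∎

## D Proof of Corollary 1

Split the observations into $L$ batches $(\Phi_\ell,Y_\ell)$ of size $N'=\lfloor N/L\rfloor$. Put $\zeta_\ell=Y_\ell-\Phi_\ell\hat\theta_\ell$, and run (1) with
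$$z_\ell=\Phi_\ell^\top\zeta_\ell/N',\qquad\lambda_\ell=C\|\zeta_\ell\|\sqrt{\log n}/N'.$$
Given the earlier batches, $\zeta_\ell\sim N(0,(e_\ell^2+\sigma^2)I)$. Each coordinate of $D_\ell^\top(z_\ell-r_\ell)$ is an average of $N'$ independent centered variables with subexponential norm $O(e_\ell+\sigma)$. Since $N'\ge C\log n$, Bernstein's inequality applies. With probability at least $1-1/n$, condition (10) holds with $\lambda_\ell$, and $\lambda_\ell\le C(e_\ell+\sigma)\sqrt{\log n/N'}$, in every round.

By (11) and (12), $e_{\ell+1}^2\le\chi(e_\ell+\sigma)(e_\ell+\epsilon)$, where $\chi=CB\sqrt{\log n/N'}$. The assumption on $N$ gives $\chi\le1/16$, so
$$e_{\ell+1}\le(e_\ell+16\chi\sigma+\epsilon)/4.$$
Iterate, and use $\|\theta^*\|\le\sqrt K\|\beta^*\|$, which follows from (C1). ∎

## E Proof of Corollary 2

Let $h=\lceil2d/\delta\rceil$. For each coordinate, place its distinct observed values, in order, at the leaves of a tree of depth $h$ and branching number $\lceil n^{1/h}\rceil$. On the sample, every interval is a disjoint union of at most $2h\lceil n^{1/h}\rceil$ nodes. Every box is therefore a disjoint union of at most $Cn^{\delta/2}$ products of nodes.

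For each product of nodes and each monomial of degree at most $r$, form the column that evaluates the monomial on the sample points in that product, divided by $\sqrt n$. Keep the nonzero columns. A point lies in $(h+1)^d$ products, so (C1) holds with $K=(h+1)^d\binom{d+r}{r}$.

On the sample, every $f\in\mathcal F_k$ equals $X\beta$ with $\|\beta\|_0\le Ckn^{\delta/2}$ and $\|\beta\|\le Cn^{a+2}$. Apply Theorem 2 with parameters $\delta/2$ and $a+4$, and divide by $\sqrt n$. ∎

## F Proof of Corollary 3

First consider $n$ independent samples. Build $X$ as in Appendix E, use the same parameters, and let $\theta^*_i=f^*(x_i)$. Give each point an independent label $\tau_i$, equal to $\infty$ with probability $1/2$ and otherwise uniform on $\{0,\dots,L-1\}$.

In round $\ell$, set all rows outside $R_\ell=\{i:\tau_i\ge\ell\}$ to zero. Run (1) with
$$z_{\ell,i}=\mathbf 1\{\tau_i=\ell\}\,(y_i-\hat\theta_{\ell,i})/\pi_\ell,\qquad\pi_\ell=\mathbb P(\tau_i=\ell\mid\tau_i\ge\ell)\ge\tfrac1{2L},$$
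and clip the result to $[-1,1]$.

Given the design and the earlier rounds, the $z_{\ell,i}$ for $i\in R_\ell$ are independent, have means $r_{\ell,i}$, and are bounded by $4L$. By Hoeffding's inequality, (10) holds with $\lambda=CL\sqrt{\log n}$, with probability at least $1-1/n$.

Let $e_\ell$ now denote the error on $R_\ell$. Clipping and removing rows only decrease the error, so (13) still holds. On the failure event, $e_L^2\le4n$. Hence for each fixed $f\in\mathcal F_k$,
$$\mathbb E\sum_{i:\tau_i=\infty}(\hat\theta_{L,i}-\theta_i^*)^2\le Cn\,\mathbb E\big(f(x)-f^*(x)\big)^2+Ckn^\delta.$$

Present the points to the procedure in random order. By exchangeability, the left side is $n/2$ times the expected squared error at the $n$th point, conditional on $\tau_n=\infty$. Under this conditioning, the procedure never reads $y_n$. To predict at a new point, take it as the $n$th point, give it the label $\infty$, and output $\hat\theta_{L,n}$. ∎
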